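# Optimal Rates of Aggregation for Dependent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, the minimax cost of aggregating $M$ regression estimates when the goal is to predict the next response of a stationary sequence. The result covers every sparsity level $s\ge2$, every $\ell_1$ radius $c\ge1$, and every rate of $\beta$-mixing, including no mixing at all. Only the covariates are required to mix. The responses may be unbounded and arbitrarily dependent. If $\tau$ is the effective mixing time, the independent-data rate $M/n$ is multiplied by $\ln(2+\tau/M)$ for convex aggregation and by $\tau$ for linear aggregation. The second factor drops to $\ln(1+\tau)$ when the marginal law of the covariates is known. A single sequential procedure attains these rates with leading constant one, without knowledge of the sparsity, the radius or the mixing coefficients.

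## 1 Introduction

Let $(X_t,Y_t)$, $t\in\mathbb Z$, be a strictly stationary sequence of covariates and real responses, and let $\nu$ be the law of $X_t$. Let $\mathcal F=\{F_1,\dots,F_M\}$ be a family of fixed estimates, and write $F_\lambda=\sum_j\lambda_jF_j$. A *predictor with memory $n$* is a fixed measurable rule that computes a forecast $G_t$ of $Y_t$ from $X_t$ and the preceding $n$ observations. Set
$$R(G)=E(Y_t-G_t)^2,\qquad R(\lambda)=E(Y_t-F_\lambda(X_t))^2 .$$
For $2\le s\le M$ and $1\le c\le\infty$, let $\Lambda(s,c)$ be the set of $\lambda\in\mathbb R^M$ that have at most $s$ nonzero entries and satisfy $\sum_j|\lambda_j|\le c$. We seek the smallest remainder $\psi$ in oracle inequalities of the form
$$R(\widehat G)\ \le\ \inf_{\lambda\in\Lambda(s,c)}R(\lambda)+C\,\psi. \tag{1}$$
The sets $\Lambda(M,1)$, $\Lambda(M,\infty)$ and $\Lambda(s,\infty)$ correspond to convex, linear and sparse aggregation. In an additive model $Y_t=f(X_t)+\varepsilon_t$, with martingale difference errors independent of the covariates,
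$$R(G)-R(\lambda)=E(G_t-f(X_t))^2-\|F_\lambda-f\|^2_{L_2(\nu)}.$$
For independent observations, (1) is the usual oracle inequality.

Let $\mathcal A_t=\sigma(X_u,\,u\le t;\ Y_u,\,u<t)$. Let $\beta_X(k)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws. Throughout we assume:

**(A1)** $|F_j|\le1$ for each $j$.

**(A2)** $E[Y_t^2\mid\mathcal A_t]\le1$.

**(A3)** $\beta_X(k)\le\beta(k)$ for $k\ge1$, where $\beta$ is a nonincreasing sequence in $[0,1]$.

Other bounds in (A1) and (A2) are handled by rescaling. The choice $\beta\equiv1$ is allowed, and then (A3) is vacuous.

For independent data the problem is well understood. Tsybakov [20] found the rates of model selection, convex and linear aggregation, and Rigollet and Tsybakov [19] treated sparsity and $\ell_1$ constraints together for fixed designs. Lecué [14] and Rakhlin, Sridharan and Tsybakov [18] gave distribution-free results for convex and sparse convex combinations. Forster and Warmuth [8] showed that the rate $M/n$ of linear aggregation can be attained without knowing $\nu$; see also [16].

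Our starting point is the work of Bunea and Nobel [5]. They used cumulative loss bounds to derive oracle inequalities over $\Lambda(M,c)$ that are within logarithmic factors of the independent-data rates. They also observed that such loss bounds are insensitive to dependence, and obtained a model selection inequality for the time average of the predictive risk under stationarity. This raises the question of what dependence actually costs, and whether the logarithms of the sequential approach belong to the method or to the problem.

Two kinds of upper bounds are available. Individual sequence bounds [4, 10, 22] can be turned into bounds on $R$ by averaging over starting times, as in [12]. They give $(M/n)\ln(2+n/M^2)$ for convex aggregation with $M\le\sqrt n$, however weak the dependence, and no uniform bound for linear aggregation. Bounds for mixing sequences, such as those in [1, 2], instead pay a multiplicative factor that grows at least linearly with the mixing time. Nagaraj *et al.* [17] showed that this factor is unavoidable in misspecified regression when risk is measured at an independent test point. Ziemann *et al.* [23, 24] replaced it, after a burn-in, by a long-run variance that can be equally large. Closest in spirit to this paper is the study of Markov chain prediction under logarithmic loss by Han, Jana and Wu [12]. They showed that memory costs a logarithm in general, and nothing when the spectral gap is large enough.

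### 1.1 Overview and Motivation

Dependence enters the optimal remainder through one number, the effective mixing time
$$\tau=\min_{k\ge1}\Big\{k+\frac{n\,\beta(k)}{s}\Big\},\qquad 1\le\tau\le1+\frac ns. \tag{2}$$
We show that its only effect is to replace the familiar term $(s/n)\ln(eM/s)$ in the minimax rate by
$$\frac sn\left[\ln\frac{eM}{s}+\min\Big\{\tau,\ \ln\Big(1+\frac{c^2\tau}{s}\Big)\Big\}\right].$$
For $s=M$ this gives the following orders for $n/M$ times the minimax cost. In the third row the constants depend on $a>0$.

| $\beta(k)$ | Convex, $M\le\sqrt n$ | Linear, $M\le n$ | Linear, $\nu$ known, $M\le n$ |
|---|---|---|---|
| $0$ | $1$ | $1$ | $1$ |
| $e^{-k}$ | $\ln(2+\frac{\ln n}{M})$ | $\ln\frac{en}{M}$ | $\ln(2+\ln\frac nM)$ |
| $k^{-a}$ | $\ln(2+\frac{n}{M^{a+2}})$ | $(\frac nM)^{1/(a+1)}$ | $\ln\frac{en}{M}$ |
| $1$ | $\ln(2+\frac n{M^2})$ | $\frac nM$ | $\ln\frac{en}{M}$ |

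Convex aggregation is thus unaffected by dependence until $\tau$ exceeds $M$. The logarithm produced by cumulative loss bounds is the exact price of arbitrary stationarity. Knowledge of $\nu$, which does not change the rates for independent data, reduces the price of dependence in linear aggregation from $\tau$ to $\ln(1+\tau)$.

### 1.2 Outline

Section 2 describes a predictor that competes with the linear combinations of a given set of estimates. Section 3 combines such predictors and states the minimax theorems. Appendix I contains the proofs for Section 2. Appendices II and III establish the upper and lower bounds, respectively.

We write $\lesssim$ and $\asymp$ for inequality and equality up to absolute constants, $\|v\|_A^2=v^TAv$, and $[u]$ for the projection of $u$ onto $[-1,1]$. By (A2), every $\mathcal A_t$-measurable $U$ satisfies
$$E\big((Y_t-[U])^2\mid\mathcal A_t\big)\le\min\big\{4,\ E\big((Y_t-U)^2\mid\mathcal A_t\big)\big\}. \tag{3}$$

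## 2 Linear Aggregation Bounds for a Sequential Procedure

In this section $\phi$ is a bounded map into $\mathbb R^s$, $\phi_t=\phi(X_t)$, and $R(\lambda)=E(Y_t-\lambda^T\phi_t)^2$ for $\lambda\in\mathbb R^s$. The procedure runs the forecaster of Vovk [22] and Azoury and Warmuth [4] from a quadratic prior built out of two earlier blocks. A different finite-memory version of that forecaster appears in Foster and Hart [9].

### 2.1 Aggregation Procedure 1: Three Blocks

**Given:** A block length $m\le n$, a positive definite matrix $D$, and a threshold $T\in\{1,\infty\}$.

**Step 1:** For $i=0,1,2$ let $I_i=\{2im+1,\dots,(2i+1)m\}$ and
$$S_i=\sum_{t\in I_i}\phi_t\phi_t^T,\qquad V_i=D+S_i,\qquad b_i=\sum_{t\in I_i}Y_t\phi_t .$$
For $i=0,2$ define the outlying times $O_i=\{t\in I_i:\phi_t^TV_1^{-1}\phi_t>T\}$.

**Step 2:** Let $\theta$ minimize
$$q(\mu)=\|b_1-V_1\mu\|^2_{(V_0+V_1)^{-1}}+\sum_{t\in O_0}(\mu^T\phi_t)^2 .$$
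Then $q(\mu)=q(\theta)+\|\mu-\theta\|_Q^2$, where $Q=V_1(V_0+V_1)^{-1}V_1+\sum_{t\in O_0}\phi_t\phi_t^T$. Set
$$P=\tfrac18\,(Q^{-1}+V_1^{-1})^{-1}.$$

**Step 3:** For $t\in O_2$ forecast $g_t=0$. For $t\in I'=I_2\setminus O_2$ forecast $g_t=[U_t]$, where
$$U_t=\phi_t^TA_t^{-1}\Big(P\theta+\sum_{u\in I',\,u<t}Y_u\phi_u\Big),\qquad A_t=P+\sum_{u\in I',\,u\le t}\phi_u\phi_u^T .$$

**Step 4:** To predict at a given time, shift the three blocks so that this time occupies each of the $m$ positions of $I_2$ in turn, and average the resulting forecasts. This defines a predictor $G$ with memory $5m$.

The center $\theta$ need not be accurate, because nothing limits the dependence of the responses. The prior is chosen so that the cost of its error is repaid, in expectation, by what the forecaster gains from adapting to the block $I_2$.

### 2.2 Performance Bounds

**Proposition 1.** *Let $\lambda\in\mathbb R^s$.*

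*(a) Let $T=\infty$. If $D_0\succeq D$ and $\phi^TD_0^{-1}\phi\le\rho$ everywhere, then*
$$R(G)\le R(\lambda)+\frac1m\Big(\|\lambda\|_D^2+2\ln\frac{\det D_0}{\det D}+2s\ln(10+20\rho\tau)\Big).$$

*(b) Let $T=1$ and $D=\epsilon I$. As $\epsilon\downarrow0$ the predictor converges pointwise, and its limit $G$ satisfies*
$$R(G)\le R(\lambda)+\frac{114\,s\tau}{m}.$$

Part (b) involves neither the size of $\lambda$ nor the law $\nu$. For independent covariates it extends the distribution-free rate $s/n$ of [8] to arbitrary stationary responses.

When $\nu$ is known, points of high leverage can be down-weighted in advance. A related reweighting is used for matrix approximation in [7].

**Proposition 2.** *There is a predictor $G$ with memory $5m$ and values in $[-1,1]$, depending only on $\phi$, $m$ and $\nu$, such that $R(G)-R(\lambda)\lesssim(s/m)\ln(1+\tau)$ for every $\lambda\in\mathbb R^s$.*

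## 3 Minimax Oracle Inequalities

### 3.1 Aggregation Procedure 2: Second Order Weights

**Given:** Countably many predictors $G^\alpha$ with memory $5m$ and values in $[-1,1]$, and prior probabilities $\pi_\alpha>0$.

**Step 1:** Let $w_{\alpha,1}=\pi_\alpha$ and $\chi(x)=1+x+x^2/2$. For $t=1,\dots,m$ set
$$\bar g_t=\sum_\alpha w_{\alpha,t}G^\alpha_t,\qquad \delta_{\alpha,t}=G^\alpha_t-\bar g_t,\qquad z_{\alpha,t}=2(Y_t-\bar g_t)\delta_{\alpha,t}-\tfrac12\delta_{\alpha,t}^2,$$
and let $w_{\cdot,t+1}$ be the probability vector proportional to $w_{\alpha,t}\,\chi(z_{\alpha,t}/16)$.

**Step 2:** Shift and average $\bar g_1,\dots,\bar g_m$ as in Step 4 above. This defines a predictor $\widehat G$ with memory $6m$.

The function $\chi$ is taken from Catoni [6]. For other aggregation rules under moment conditions, see [3, 13].

**Proposition 3.** *For every $\alpha$, $R(\widehat G)\le R(G^\alpha)+16\,m^{-1}\ln(1/\pi_\alpha)$.*

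In particular, model selection costs $O(n^{-1}\ln M)$ for every stationary sequence.

For $n\ge6$ we apply Procedure 2 with $m=\lfloor n/6\rfloor$ to three families of predictors. Below, $J\subseteq\{1,\dots,M\}$ is nonempty, $s=|J|$, $\phi=(F_i)_{i\in J}$, and $j\ge0$ and $r\ge1$ are integers.

1. For each $J$, the predictor of Proposition 1(b).
2. For each $J$, each $j$, and all nonnegative integers $(a_i)_{i\in J}$ with sum at most $s$, Procedure 1 with $T=\infty$ and $D=(s/2^j)^2\,\mathrm{diag}(4^{-a_i})$.
3. For each $j$ and $r$, the predictors $[F_\lambda]$ with $\lambda=(2^j/r)(v_1+\dots+v_r)$, where each $v_i$ is zero or a signed coordinate vector.

Each family receives prior mass $1/3$. Within a family, those of the indices $s,j,r$ that occur are drawn with probabilities proportional to $2^{-s},2^{-j},2^{-r}$, and the remaining choices are uniform. For $n<6$ put $\widehat G=0$.

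### 3.2 Results

Define the minimax cost of aggregation by
$$\mathcal R_n=\sup_{\mathcal F}\ \inf_G\ \sup\ \Big\{R(G)-\inf_{\lambda\in\Lambda(s,c)}R(\lambda)\Big\}.$$
Here $\mathcal F$ ranges over families of $M$ functions on a Euclidean space that satisfy (A1), and $G$ ranges over predictors with memory $n$. The inner supremum is over stationary sequences satisfying (A2) and (A3). Define $\mathcal R_n^*$ in the same way, but with $\nu$ fixed in the outer supremum, so that $G$ may depend on it. For $\kappa\ge0$ let
$$\psi(\kappa)=\min\left\{1,\ \ c\sqrt{\frac1n\ln\Big(e+\frac{M}{c\sqrt n}\Big)},\ \ \frac sn\Big(\ln\frac{eM}{s}+\kappa\Big)\right\}. \tag{4}$$
The middle term is infinite when $c=\infty$. The rate for independent data is $\psi(0)$.

**Theorem 1.** *For all $n\ge1$, $2\le s\le M$, $1\le c\le\infty$ and every $\beta$,*
$$\mathcal R_n\asymp\psi(\kappa),\qquad \kappa=\min\Big\{\tau,\ \ln\Big(1+\frac{c^2\tau}{s}\Big)\Big\}.$$
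*The predictor $\widehat G$ of Section 3.1 satisfies (1) with $\psi=\psi(\kappa)$ and an absolute constant $C$, simultaneously for all $s$, $c$ and $\beta$.*

**Theorem 2.** *In the same range of parameters,*
$$\mathcal R^*_n\asymp\psi(\kappa^*),\qquad \kappa^*=\ln\big(1+\tau\min\{1,c^2/s\}\big).$$
*Given $\nu$, one predictor attains this rate simultaneously for all $s$, $c$ and $\beta$.*

**Remark.** The lower bounds use additive models in which the pairs $(X_t,Y_t)$ themselves obey the mixing bound $\beta$. Allowing arbitrary dependence in the responses therefore costs at most a constant factor.

**Remark.** The fully adaptive predictor is not computationally efficient. Procedure 1, however, requires only polynomially many matrix operations. With $T=\infty$ and $D=(M/c^2)I$, it attains the remainder $(M/n)\ln(2+c^2\tau)$ over $\Lambda(M,c)$ on its own.

## 4 Appendix I: Proofs of Propositions 1 and 2

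For $t\in I'$ let $h_t=\phi_t^TA_t^{-1}\phi_t$, and for $i=0,2$ let
$$W_i=\sum_{t\in I_i}\min\{T,\ \phi_t^TV_1^{-1}\phi_t\}.$$
Since $\phi$ is bounded and $D$ is positive definite, all expectations below are finite.

**Lemma 1.** *For every $\lambda\in\mathbb R^s$,*
$$E\sum_{t\in I_2}(Y_t-g_t)^2\le mR(\lambda)+\|\lambda\|_D^2+E\sum_{t\in I'}h_t+\tfrac32E|O_2|+8m\beta(m)\,\mathbf 1\{T=1\}.$$

**Lemma 2.** *If $T=1$, then $\sum_{I'}h_t\le W_0+24W_2$. If $T=\infty$, then*
$$\sum_{I'}h_t\le s\ln24+\sum_{i=0,2}\ln\frac{\det(V_1+S_i)}{\det V_1}.$$

**Lemma 3.** *We have $m\beta(m)\le s\tau$. If $T=1$, then $EW_i\le4s\tau$. If $T=\infty$ and $\phi^TD^{-1}\phi\le\rho$, then $EW_i\le s+4\rho s\tau$.*

**Proof of Proposition 1.** By convexity and stationarity, $mR(G)$ is at most the left side of Lemma 1.

(a) Here the sets $O_i$ are empty. Put $\Delta=D_0-D\succeq0$. Then
$$\frac{\det(D_0+S_1)}{\det(D+S_1)}=\det\big(I+\Delta^{1/2}(D+S_1)^{-1}\Delta^{1/2}\big)\le\frac{\det D_0}{\det D}.$$
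Let $W_i^0$ denote $W_i$ computed with $D_0$ in place of $D$. The last display and the arithmetic-geometric mean inequality give
$$\ln\frac{\det(V_1+S_i)}{\det V_1}\le\ln\frac{\det D_0}{\det D}+\ln\frac{\det(D_0+S_1+S_i)}{\det(D_0+S_1)}\le\ln\frac{\det D_0}{\det D}+s\ln\Big(1+\frac{W_i^0}{s}\Big).$$
By Jensen's inequality and Lemma 3, the final term has mean at most $s\ln(2+4\rho\tau)$. The claim follows from Lemmas 1 and 2.

(b) Since $|O_2|\le W_2$, the three lemmas give
$$m(R(G)-R(\lambda))\le\epsilon\|\lambda\|^2+(26.5\cdot4+8)\,s\tau=\epsilon\|\lambda\|^2+114\,s\tau .$$
For fixed data, $\phi_t^TV_1^{-1}\phi_t$ is monotone in $\epsilon$, so the sets $O_i$ are constant for small $\epsilon$. Then $U_t$ is a rational function of $\epsilon$, and $[U_t]$ has a limit. Dominated convergence completes the proof. ∎

**Proof of Lemma 1.** We first recall the loss bound of [4, 22]. Let
$$\Psi=\min_\mu\Big\{\|\mu-\theta\|_P^2+\sum_{t\in I'}(Y_t-\mu^T\phi_t)^2\Big\}.$$
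Insert the summands in chronological order. The minimum starts at zero. By the Sherman-Morrison formula, the summand at time $t$ increases it by
$$Y_t^2-2Y_tU_t+\frac{U_t^2}{1-h_t}-Y_t^2h_t\ \ge\ (Y_t-U_t)^2-Y_t^2h_t .$$
Therefore
$$\sum_{I'}(Y_t-U_t)^2\le\Psi+\sum_{I'}Y_t^2h_t. \tag{5}$$

Next define
$$\Omega_i=\|b_i-V_i\lambda\|^2_{(V_{i-1}+V_i)^{-1}}\quad(i=1,2),\qquad \Pi_i=\sum_{t\in O_i}(\lambda^T\phi_t)^2\quad(i=0,2).$$
We have $\|\lambda-\theta\|_Q^2\le q(\lambda)=\Omega_1+\Pi_0$. Also $8P\preceq Q$ and $8P\preceq V_1$, so for every $u$,
$$\|\lambda+u-\theta\|_P^2\le\tfrac14(\Omega_1+\Pi_0)+\|u\|^2_{V_1}.$$
Hence $\Psi\le\frac14(\Omega_1+\Pi_0)+\Psi'$, where
$$\Psi'=\min_u\Big\{\|u\|_{V_1}^2+\sum_{I'}\big(Y_t-(\lambda+u)^T\phi_t\big)^2\Big\}\ \ge0 .$$

We bound $\Psi'$ in two ways. Let $K(\mu)=\|\mu\|_D^2+\sum_{I_2}(Y_t-\mu^T\phi_t)^2$. Since
$$K(\lambda+u)=K(\lambda)-2u^T(b_2-V_2\lambda)+\|u\|_{V_2}^2,$$
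minimizing $K(\lambda+u)+\|u\|_{V_1}^2$ shows that $\Psi'\le K(\lambda)-\Omega_2$. Taking $u=0$ instead, and using $(y-a)^2\ge a^2/2-y^2$ on $O_2$, shows that $\Psi'\le K(\lambda)-\Pi_2/2+\sum_{O_2}Y_t^2$. Averaging these two bounds and applying (A2),
$$E\Psi'\le mR(\lambda)+\|\lambda\|_D^2-\tfrac12E\Omega_2-\tfrac14E\Pi_2+\tfrac12E|O_2|. \tag{6}$$

For $t\in I_2$, the events $\{\Pi_0\le16m\}$ and $\{t\in O_2\}$ and the variables $h_t,U_t$ are $\mathcal A_t$-measurable. On $\{\Pi_0\le16m\}$ we use (3), (5) and (A2). On its complement we use the bound $4$ in (3) at each of the $m$ times. This gives
$$E\sum_{I_2}(Y_t-g_t)^2\le E\Psi'+\tfrac14E\Omega_1+\tfrac14E\min\{\Pi_0,16m\}+E\sum_{I'}h_t+E|O_2|. \tag{7}$$

Stationarity gives $E\Omega_1=E\Omega_2$, so these terms make a nonpositive contribution when (6) is substituted into (7). If $T=\infty$, then $\Pi_0=\Pi_2=0$ and we are done.

If $T=1$, then $\Pi_0$ and $\Pi_2$ are the same function of $(X_{I_0},X_{I_1})$ and $(X_{I_2},X_{I_1})$, respectively. The laws of both pairs are within $\beta(m)$ of the same product measure. Thus
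$$E\min\{\Pi_0,16m\}\le E\Pi_2+32m\beta(m),$$
and the result follows. ∎

**Proof of Lemma 2.** Since $h_t=1-\det(A_t-\phi_t\phi_t^T)/\det A_t$ and $1-x\le-\ln x$,
$$\sum_{I'}h_t\le\ln\det(I+P^{-1}S_2^\circ),\qquad\text{where } S_i^\circ=\sum_{t\in I_i\setminus O_i}\phi_t\phi_t^T .$$
Change coordinates so that $V_1=I$. Then $D\preceq I$ and $\operatorname{tr}S_i^\circ\le W_i$. With $Z=S_0-S_0^\circ$,
$$Q=(I+D+S_0^\circ+Z)^{-1}+Z .$$
If $T=\infty$, then $Z=0$ and $Q^{-1}\preceq2I+N$ with $N=S_0$.

If $T=1$, let $v$ be a unit vector and put $x=v^T(I+D+S_0^\circ)v\ge1$ and $z=v^TZv$. By the Cauchy-Schwarz inequality,
$$v^TQv\ge\frac1{x+z}+z\ge\frac1x\ge\frac1{2+v^TS_0^\circ v}.$$
Applying this to an orthonormal eigenbasis $(v_i)$ of $Q$ gives $Q^{-1}\preceq2I+N$ with $N=\sum_i(v_i^TS_0^\circ v_i)v_iv_i^T$. Note that $\operatorname{tr}N=\operatorname{tr}S_0^\circ$.

In both cases $P^{-1}=8(Q^{-1}+I)\preceq24(I+N)$, and so
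$$\det(I+P^{-1}S_2^\circ)\le\det(I+N)\det\big((I+N)^{-1}+24S_2^\circ\big)\le\det(I+N)\det(I+24S_2^\circ).$$
For $T=1$ use $\ln\det(I+A)\le\operatorname{tr}A$. For $T=\infty$ use $\det(I+24S_2)\le24^s\det(I+S_2)$. ∎

**Proof of Lemma 3.** Let $k$ attain the minimum in (2), so that $sk+m\beta(k)\le s\tau$. If $k\le m$, then $m\beta(m)\le m\beta(k)$. Otherwise $m\beta(m)\le k$. This proves the first claim.

For $t\in I_1$, let $V_{(t)}$ be $V_1$ with the terms $\phi_u\phi_u^T$, $|u-t|<k$, removed. Put
$$H=\sum_{t\in I_1}\min\{T,\ \phi_t^TV_{(t)}^{-1}\phi_t\}.$$
If $T=\infty$, then $\phi_u\phi_u^T\preceq\rho D$ implies $V_1\preceq(1+2k\rho)V_{(t)}$. Since $\sum_{I_1}\phi_t^TV_1^{-1}\phi_t\le s$, we obtain $H\le s+2\rho sk$.

If $T=1$, split $I_1$ into residue classes modulo $k$. Let $A$ be $D$ plus the sum of $\phi_u\phi_u^T$ over the class of $t$. Then $A-\phi_t\phi_t^T\preceq V_{(t)}$. The inequality $\min\{1,x\}\le2x/(1+x)$ and the Sherman-Morrison formula bound the $t$-th term of $H$ by $2\phi_t^TA^{-1}\phi_t$. Each class thus contributes at most $2s$, and $H\le2sk$.

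Let $B=1$ if $T=1$, and $B=\rho$ if $T=\infty$. Let $X^*\sim\nu$ be independent of the data, and put $h^*=E\min\{T,\phi(X^*)^TV_1^{-1}\phi(X^*)\}$. The joint law of $(X_u)_{u\le t-k}$, $X_t$ and $(X_u)_{u\ge t+k}$ is within $2\beta(k)$ of the product of the three laws. The joint law of the first and third is within $\beta(k)$ of the product of their laws. Hence replacing $X_t$ by $X^*$ changes the mean of the $t$-th term of $H$ by at most $3B\beta(k)$. As $V_{(t)}\preceq V_1$,
$$mh^*\le EH+3Bm\beta(k).$$
Finally, each time in $I_0\cup I_2$ is more than $m$ steps from $I_1$, so $EW_i\le mh^*+Bm\beta(m)$. Combining these bounds proves the lemma. ∎

**Proof of Proposition 2.** Suppose first that $\Sigma=E\phi_t\phi_t^T$ is nonsingular. Let $\gamma(x)=\int_0^x(1-1/u)_+\,du$, and note that $\gamma(x)\ge x/2-1$. The function
$$A\mapsto\tfrac m2E\gamma(\phi_t^TA\phi_t)-\ln\det A$$
therefore attains its minimum over positive definite matrices. Let $D$ be the inverse of a minimizer, and put
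$$w(x)=\Big(1-\frac1{\phi(x)^TD^{-1}\phi(x)}\Big)_+\in[0,1).$$
The first order condition reads $D=\frac m2E[w\phi\phi^T]$. Since $w\le w\,\phi^TD^{-1}\phi$, taking traces gives $Ew\le2s/m$. If $\Sigma$ is singular, carry out this construction on its range and let $D$ be the identity on its kernel. We may then project $\lambda$ onto the range, which does not change $R(\lambda)$.

Apply Procedure 1 with this $D$ and $T=\infty$ to $\phi'=\sqrt{1-w}\,\phi$ and $Y'=\sqrt{1-w}\,Y$, and call the result $G'$. Note that ${\phi'}^TD^{-1}\phi'\le1$. Let $G=[G'/\sqrt{1-w}\,]$. By (3) and Proposition 1(a),
$$R(G)\le E(Y'-G')^2+4Ew\le E(1-w)(Y-\lambda^T\phi)^2+\tfrac12Ew(\lambda^T\phi)^2+\frac{2s}{m}\ln(10+20\tau)+4Ew .$$
Because $\frac12(\lambda^T\phi)^2\le(Y-\lambda^T\phi)^2+Y^2$, the first two terms on the right total at most $R(\lambda)+Ew$. ∎

## 5 Appendix II: Upper Bounds

**Proof of Proposition 3.** We drop subscripts where no confusion arises. Since $z=\delta\,(2Y-\frac32\bar g-\frac12G^\alpha)$, (A2) gives $E[z^2\mid\mathcal A_t]\le16\delta^2$. Moreover $\sum_\alpha w_\alpha z_\alpha=-\frac12\sum_\alpha w_\alpha\delta_\alpha^2$. The normalizing constant $N_t=\sum_\alpha w_\alpha\chi(z_\alpha/16)$ therefore satisfies $EN_t\le1$, and so $E\ln N_t\le0$.

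From $\chi(x)\chi(-x)\ge1$ we get $\ln\chi(x)\ge x-x^2/2$. Hence
$$16\,E\ln\chi(z/16)\ge E\big(z-\tfrac12\delta^2\big)=E(Y_t-\bar g_t)^2-R(G^\alpha).$$
Now take expectations in
$$0\ge\ln w_{\alpha,m+1}=\ln\pi_\alpha+\sum_{t=1}^m\big(\ln\chi(z_{\alpha,t}/16)-\ln N_t\big).$$
This yields $\sum_tE(Y_t-\bar g_t)^2\le mR(G^\alpha)+16\ln(1/\pi_\alpha)$. Convexity and stationarity finish the proof. ∎

For finite $c$ we use the notation
$$L=\ln\Big(e+\frac M{c\sqrt n}\Big),\qquad r^*=c\sqrt{n/L}.$$
The middle term of (4) equals both $c^2/r^*$ and $r^*L/n$.

**Proof of the upper bound in Theorem 1.** By (3), $R(\widehat G)\le4$. This accounts for the first term of (4), and for $n<6$. Let $n\ge6$, so that $m\ge n/12$. Fix $\lambda\in\Lambda(s,c)$ and a set $J$ of size $s$ containing its support. We apply Proposition 3 to one member of each family.

*First family.* The predictor indexed by $J$ has $\ln(1/\pi_\alpha)\lesssim s\ln(eM/s)$. Proposition 1(b) gives
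$$R(\widehat G)-R(\lambda)\lesssim\frac sn\Big(\ln\frac{eM}s+\tau\Big).$$
This settles the case $c=\infty$. Otherwise choose $j$ so that $c'=2^j\in[c,2c)$.

*Second family.* Let $a_i$ be the least nonnegative integer with $|\lambda_i|\le2^{a_i}c'/s$. If $a_i\ge1$, then $a_i\le2^{a_i-1}<s|\lambda_i|/c'$. Hence $\sum_ia_i\le s$, and the corresponding matrix $D$ satisfies $\|\lambda\|_D^2\le s$.

Apply Proposition 1(a) with $D_0=(s/c')^2I$. We may take $\rho=4c^2/s$, and $\det D_0/\det D\le4^s$. There are at most $4^s$ choices of $(a_i)$, so $\ln(1/\pi_\alpha)\lesssim s\ln(eM/s)+j$. Also $j\lesssim s+\ln(1+c^2/s)$. Therefore
$$R(\widehat G)-R(\lambda)\lesssim\frac sn\Big(\ln\frac{eM}s+\ln\Big(1+\frac{c^2\tau}s\Big)\Big).$$

*Third family.* We use Maurey's argument, as in [5, 20]. If $r^*<1$, the middle term of (4) exceeds one and there is nothing to prove. Otherwise let $r=\lceil r^*\rceil$. Draw $v_1,\dots,v_r$ independently from the signed coordinate vectors and zero, with mean $\lambda/c'$. The average risk of $(c'/r)\sum_iv_i$ is at most $R(\lambda)+c'^2/r$, so some member of the family does at least this well.

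There are at most $\binom{2M+r}{r}$ members with the given $j$ and $r$, and $\ln(e+M/r)\le2L$. Thus $\ln(1/\pi_\alpha)\lesssim rL+j\lesssim r^*L$, and $R(\widehat G)-R(\lambda)\lesssim c\sqrt{L/n}$. ∎

**Proof of the upper bound in Theorem 2.** In the first family, use the predictors of Proposition 2 instead. The term $\tau$ in the first bound becomes $\ln(1+\tau)$, and the other bounds are unchanged. ∎

## 6 Appendix III: Lower Bounds

Let $F_1,\dots,F_M$ be the coordinate functions on $[-1,1]^M$. Clearly $\mathcal R_n\ge\mathcal R_n^*$.

**Lemma 4.** $\mathcal R_n^*\gtrsim\psi(0)$.

**Lemma 5.** *If $s\le n$, then $\mathcal R_n^*\gtrsim s\kappa^*/n$.*

**Lemma 6.** *If $s\le n$ and $c\ge6\sqrt s$, then $\mathcal R_n\gtrsim(s/n)\min\{\tau,\ln(c^2/s)\}$.*

**Proof of the lower bounds in Theorems 1 and 2.** If $s>n$, the last term of (4) exceeds one, so $\psi$ is constant and Lemma 4 suffices. Let $s\le n$. Since $\psi(x)\le\psi(0)+sx/n$, Lemmas 4 and 5 prove Theorem 2. If $c<6\sqrt s$, then $\kappa\le36\kappa^*$. Otherwise $\kappa\le\kappa^*+\min\{\tau,\ln(c^2/s)\}$. Together with Lemma 6, this proves Theorem 1. ∎

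**Proof of Lemma 4.** This is the standard argument for independent data, with a truncation to ensure (A2). Fix an integer $1\le r\le s$. The Varshamov-Gilbert lemma and its sparse version [19, 21] provide a set $\mathcal V\subseteq\{-1,0,1\}^M$ of at least two vectors, each with $r$ nonzero entries, such that
$$\ln|\mathcal V|\gtrsim r\ln(eM/r),\qquad \|v-v'\|^2\gtrsim r\quad\text{for distinct } v,v'\in\mathcal V .$$
For a small absolute constant $\epsilon$, define $a>0$ by
$$a^2r=\epsilon\min\Big\{1,\ \frac{c^2}r,\ \frac rn\ln\frac{eM}r\Big\}. \tag{8}$$
Then $av\in\Lambda(s,c)$ for $v\in\mathcal V$. Let the $X_t$ be independent and uniform on $\{-1,1\}^M$. Let $f_v$ be $F_{av}$ truncated to $[-\frac12,\frac12]$, and let $Y_t$ be $f_v(X_t)$ plus independent $N(0,\frac14)$ noise. In $L_2(\nu)$,
$$\|f_v-F_{av}\|^2\le4EF_{av}^4\le12(a^2r)^2\le12\,\epsilon\, a^2r .$$
For small $\epsilon$, the squared distances between the $f_v$ are therefore $\gtrsim a^2r$. The Kullback-Leibler divergences between samples of size $n$ are at most $8na^2r\le8\epsilon r\ln(eM/r)$.

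Fano's inequality, or Le Cam's bound when $|\mathcal V|=2$, now shows that every predictor has $E(G_t-f_v(X_t))^2\ge c_0a^2r$ for some $v$; see [21, Chapter 2]. Here $c_0>0$ is absolute and valid for all small $\epsilon$. Thus $\mathcal R_n^*\ge(c_0-12\epsilon)a^2r$, which is of the order of the minimum in (8).

It remains to choose $r$.

- If $c=\infty$ or $r^*\ge s$, take $r=s$.
- If $1\le r^*<s$, take $r=\lfloor r^*\rfloor$ and note that $\ln(eM/r)\ge L/2$.
- If $r^*<1$, take $r=1$ and note that $\ln(eM)\ge L>n$.

In each case the minimum in (8) is at least $\psi(0)/4$. ∎

**A process of rare bursts.** The next two proofs share a construction. As in [12], the idea is that a long idle period forces the predictor to learn from a small sample of random size.

Fix integers $1\le d\le s$ and $1\le\ell\le\tau$. Let $\xi_t$, $t\in\mathbb Z$, be independent marks. Each takes each value $j\in\{1,\dots,d\}$ with probability $1/(4n)$ and is zero otherwise. Say that time $t$ is in *state* $(j,i)$, with $1\le i\le\ell$, if the most recent nonzero mark is $\xi_{t-i+1}=j$. If the last $\ell$ marks are all zero, $t$ is *idle*. The states form a stationary sequence.

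The states at times $t\ge k$ involve only $(\ell-k)_+$ marks at nonpositive times. Replacing those marks by independent copies makes these states independent of the past. The states change only if one of the old or new marks is nonzero. So the $k$-th mixing coefficient of the state sequence is at most
$$\frac{2d(\ell-k)_+}{4n}\le\frac{s(\tau-k)_+}{n}\le\beta(k),$$
by (2). Any covariate that is a fixed function of the current state therefore satisfies (A3).

Let $E_{ji}$ be the event that time $n+1$ is in state $(j,i)$ and that $\xi_u\ne j$ for $2-\ell\le u<n+2-i$. These events are disjoint. On $E_{ji}$, the only states of type $j$ at times $1,\dots,n$ are $(j,1),\dots,(j,i-1)$, each occurring once. Since $\ell-1\le n/s$,
$$P(E_{ji})\ge\frac1{4n}\Big(1-\frac{d(\ell-1)}{4n}\Big)\Big(1-\frac{2n}{4n}\Big)\ge\frac3{32n}. \tag{9}$$

Finally, let $p$ be the largest power of two not exceeding $s$. Let $u_1,\dots,u_p$ be the rows of a Hadamard matrix of order $p$, padded with zeros to length $M$. For $\theta\in\mathbb R^p$, the vector $\lambda(\theta)=p^{-1}\sum_j\theta_ju_j$ has at most $s$ nonzero entries and satisfies
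$$\lambda(\theta)^Tu_j=\theta_j,\qquad \|\lambda(\theta)\|_1\le\sqrt p\,\|\lambda(\theta)\|_2=\|\theta\|_2\le\sqrt s\,\max_j|\theta_j|. \tag{10}$$

**Proof of Lemma 5.** Take $d=p$ and $\ell=\lfloor\tau\rfloor$. Let $X_t=u_j$ in state $(j,i)$, and $X_t=0$ when $t$ is idle. Let $Y_t$ be $\lambda(\theta)^TX_t$ plus independent $N(0,\frac14)$ noise. The law of the covariates does not depend on $\theta$.

Put $h=\frac12\min\{1,c/\sqrt s\}$, and draw the $\theta_j$ independently from the density $h^{-1}\cos^2(\pi x/2h)$ on $[-h,h]$. For each value of $\theta$, (A2) holds and $\lambda(\theta)\in\Lambda(s,c)$ by (10). The excess risk of $G$ is at least $E(G_{n+1}-\lambda(\theta)^TX_{n+1})^2$.

Condition on the marks. On $E_{ji}$, the predictor must estimate $\theta_j$ from $i-1$ independent $N(\theta_j,\frac14)$ observations, together with data independent of these and of $\theta_j$. By the van Trees inequality [11], its Bayes risk is at least $(4(i-1)+\pi^2/h^2)^{-1}$. Using (9),
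$$\mathcal R_n^*\ge\frac{3p}{32n}\sum_{i=1}^{\ell}\frac1{4(i-1)+\pi^2/h^2}\ge\frac{3p}{128n}\ln\Big(1+\frac{4h^2\ell}{\pi^2}\Big)\gtrsim\frac{s\kappa^*}n .$$
The last step uses $p\ge s/2$, $\ell\ge\tau/2$, and $\ln(1+\epsilon x)\ge\epsilon\ln(1+x)$ for $0\le\epsilon\le1$. ∎

**Proof of Lemma 6.** Each burst now carries a binary search, in the manner of Littlestone's mistake bound arguments [15]. Take $d=p/2$ and
$$\ell=\Big\lfloor\min\Big\{\tau,\ \log_3\frac c{2\sqrt s}\Big\}\Big\rfloor\ge1 .$$
For an array of signs $\sigma_{ji}$, with $j\le d$ and $i\le\ell$, put $x_{ji}=\sum_{k\le i}\sigma_{jk}3^{-k}$ and $x_{j0}=0$. When $t$ is idle, let $X_t=0$ and $Y_t=0$. In state $(j,i)$ let
$$X_t=\tfrac12\,3^{i-\ell}\,(u_{2j-1}-x_{j,i-1}u_{2j}),\qquad Y_t=\sigma_{ji}.$$
For each fixed array, $X_t\in[-1,1]^M$ and (A2) and (A3) hold.

Let $\theta_{2j-1}=2\cdot3^\ell x_{j\ell}$ and $\theta_{2j}=2\cdot3^\ell$. By (10) and the choice of $\ell$, $\lambda=\lambda(\theta)$ belongs to $\Lambda(s,c)$. In state $(j,i)$,
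$$|\lambda^TX_t-Y_t|=|3^i(x_{j\ell}-x_{j,i-1})-\sigma_{ji}|\le\tfrac12 .$$
A given time is not idle with probability at most $d\ell/(4n)$. Hence $R(\lambda)\le d\ell/(16n)$.

Now draw the signs independently and uniformly. Given the marks, on $E_{ji}$ the first $n$ observations and $X_{n+1}$ do not involve $\sigma_{ji}=Y_{n+1}$. Every predictor therefore has conditional mean squared error at least one on this event. By (9), the average of $R(G)$ over the signs is at least $3d\ell/(32n)$. Consequently
$$\mathcal R_n\ge\frac{d\ell}{32n}\gtrsim\frac sn\min\Big\{\tau,\ \ln\frac{c^2}s\Big\}. \qquad ∎$$
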